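# Quantum Interpolating Ensemble: Local Determinantal Structure and Bulk Universality in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum interpolating ensemble is a family of $m$-point entanglement spectra, with parameters $\theta$ and $a$, that contains the Bures–Hall and Hilbert–Schmidt ensembles. Let $\theta>0$ be fixed and let $m\to\infty$ with $a/m$ tending to a finite limit. We prove that any window of $o(m)$ mean spacings around a point of positive limiting density is, after a deterministic analytic unfolding, asymptotically equal to the sine process in total variation. Without the trace constraint, the error for a bulk window of $L\ge1$ spacings is $O(L/m)$. The proof applies to ensembles whose pair interaction vanishes quadratically on the diagonal and whose interaction and weight are analytic, with uniform bounds, near the point considered. On a fixed interval, such an ensemble is exactly a mixture of orthogonal polynomial ensembles in a new variable. In this class, a law of large numbers alone implies microscopic bulk universality.

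*Keywords:* entanglement spectrum; interpolating ensemble; sine process; universality; orthogonal polynomials.

*Mathematics Subject Classification 2020:* 60B20, 81P40, 60G55, 42C05.

## 1. Introduction and Local Statistics of Entanglement Spectra

The entanglement of a pure state in $\mathbb C^m\otimes\mathbb C^n$, $m\le n$, is determined by the eigenvalues $\lambda_1,\dots,\lambda_m$ of its reduced density matrix. Wei and Witte [1] placed the two standard models for these eigenvalues in one family, the quantum interpolating ensemble
$$
f(\boldsymbol\lambda)\propto\delta\Big(1-\sum_i\lambda_i\Big)\prod_{i<j}w(\lambda_i,\lambda_j)\prod_i\lambda_i^a,\qquad w(x,y)=\frac{(x-y)(x^\theta-y^\theta)}{x+y},\tag{1.1}
$$
where $\theta>0$ and $a>-1$. The Bures–Hall ensemble is the case $(\theta,a)=(1,n-m-\tfrac12)$, and the Hilbert–Schmidt ensemble is the case $(2,n-m)$.

The unconstrained version is due to Forrester and Li [2]. In the scaling used here its density on $(0,\infty)^m$ is proportional to
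$$
\prod_{i<j}w(\xi_i,\xi_j)\prod_i\xi_i^ae^{-m\xi_i}.\tag{1.2}
$$
By homogeneity, $\boldsymbol\xi=T\boldsymbol\lambda$, where $T=\sum_i\xi_i$ is independent of $\boldsymbol\lambda$ and $mT$ is gamma distributed with shape $d=m(a+1)+\theta m(m-1)/2$. We write $\tau=\mathbb ET=d/m$.

Existing work on these ensembles concerns average entropies and spectral moments [1,3], the global density [4], and the hard edge [2]. In [1] the family is described as a passage from a Pfaffian point process to a determinantal one at $\theta=2$. This raises a question about the bulk: how many neighbouring eigenvalues must one observe before their correlations reveal $\theta$?

For orthogonal polynomial ensembles, finitely many neighbouring bulk eigenvalues follow the sine process [5–8]. The same holds for the Hilbert–Schmidt ensemble [9]. Other interactions have mostly been treated one model at a time, including the undeformed Cauchy two-matrix model [10], the Laguerre Muttalib–Borodin ensemble [11], and an external source model [12]. Götze, Kriecherbauer and Venker [13,14] handled analytic translation-invariant interactions under a global convexity assumption. Transport methods [15,16] cover smooth changes of potential and weak additional interactions. These universality theorems concern correlation functions or gap statistics. For the circular unitary ensemble, counts in growing windows were compared in total variation in [17].

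We show that, after unfolding, no bulk window of $o(m)$ eigenvalues reveals $\theta$. Here $\theta$ is fixed and $a/m$ has a finite limit. With probability tending to one, the entire configuration in such a window can be coupled to coincide with the sine process (Theorem 3.3). Every limit theorem for that process therefore transfers, including those for extreme gaps and mesoscopic counts. The underlying result, Theorem 2.4, requires local analyticity and concentration of the local force. It requires no determinantal or Pfaffian formula, convexity, weak coupling or one-cut condition. We are not aware of an earlier result in this generality, even for bounded windows.

The proof uses three earlier ideas: conditioning on exterior points [18], linearizing an interaction by a Gaussian field [13], and producing an interaction by a change of variable [15]. The new observation is that one change of variable makes every analytic interaction positive definite on a short interval, so that the linearization becomes an exact probabilistic mixture. We then analyse a $2\times2$ differential system, in the spirit of [6], using local information only. Section 2 develops this general theory, and Section 3 applies it to (1.1).

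## 2. Analytic Pair Ensembles and Orthogonal Polynomials

Write $\mathbb D_r=\{|z|<r\}$. We call a function *real analytic* on a complex domain if it is analytic there and real for real arguments. We use $d_{\rm TV}(\mathbb P,\mathbb P')=\sup_A|\mathbb P(A)-\mathbb P'(A)|$. The sine process, denoted $\mathrm{Sine}$, is the determinantal process with kernel $\sin\pi(x-y)/\pi(x-y)$.

**Assumption A.** Fix $\kappa\ge1$. For each $m$ there are a random finite set $\mathbf x\subset I=(-1,1)$ and a $\sigma$-field $\mathcal F$. Given $\mathcal F$, the number of points is fixed and at most $\kappa m$, and their density is proportional to
$$
\prod_{i<j}(x_i-x_j)^2\exp\Big(\sum_{i,j}h(x_i,x_j)-\sum_iQ(x_i)\Big).\tag{2.1}
$$
The function $h$ is deterministic, symmetric and real analytic on $\mathbb D_1^2$, with $|h|\le\kappa$. The function $Q$ is $\mathcal F$-measurable and real analytic on $\mathbb D_1$, with $|Q'|\le\kappa m$ on $\mathbb D_{1/2}$.

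In applications, $\mathcal F$ records all particles outside $I$, and $Q$ includes their potential. We define the local force, its normalized mean and the size of its fluctuations by
$$
\begin{gathered}
Y(z)=\sum_i\Big(\frac1{z-x_i}+\partial_1h(z,x_i)\Big)-\frac{Q'(z)}2,\qquad y_m=\frac{\mathbb EY}{m},\\
\sigma_m=1+\sup_{z\in\mathbb D_{1/2}\setminus\mathbb R}|\operatorname{Im}z|^2\,\mathbb E|Y(z)-\mathbb EY(z)|.
\end{gathered}\tag{2.2}
$$
The bound $\sigma_m=O(m)$ is automatic. Constants $C$ below may change from line to line and do not depend on $m$.

### 2.1. Exact local reduction

For $0<R\le R_0=1/(2\sqrt\kappa)$, put
$$
J=(-R/2,R/2),\qquad t(z)=\frac{2Rz}{R^2+z^2}.
$$
The map $t$ is univalent on $\mathbb D_R$ and sends $J$ onto $(-4/5,4/5)$. Its inverse sends $\mathbb D_{1/2}$ into $\mathbb D_{R/3}$, and $t(\mathbb D_{R/8})\subset\mathbb D_{1/3}$. In this subsection $\|\cdot\|$ is the supremum norm on $\mathbb D_{R/3}$.

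**Proposition 2.1.** *Under Assumption A, an enlargement of the probability space carries a $\sigma$-field $\mathcal G_R$ that contains $\mathcal F$ and determines the points outside $J$, with the following property. Given $\mathcal G_R$, the images $t_i=t(x_i)$ of the $N$ points in $J$ have density proportional to*
$$
\prod_{i<j}(t_i-t_j)^2\prod_ie^{-U(t_i)}\quad\text{on }(-4/5,4/5)^N.\tag{2.3}
$$
*The function $U$ is $\mathcal G_R$-measurable and real analytic on $\mathbb D_{1/2}$. There is a centred Gaussian analytic function $g_0$ such that*
$$
\mathbb E\|g_0'\|\le C,\qquad\sup_{\mathbb D_{1/2}}|U'|\le C(m+\|g_0'\|),\tag{2.4}
$$
*with $C=C(\kappa,R)$, and such that on $\mathbb D_{R/8}$*
$$
t'(z)\Big(\sum_{i=1}^N\frac1{t(z)-t_i}-\frac{U'(t(z))}2\Big)=Y(z)+\frac{g_0'(z)}2.\tag{2.5}
$$

*Proof.* Condition on $\mathcal F$ and on the points of $I\setminus J$. The points in $J$ then have the density (2.1), with $Q$ replaced by
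$$
Q_J(z)=Q(z)-2\sum_{x_j\in I\setminus J}\big(\ln(1-z/x_j)+h(z,x_j)\big).
$$
We have
$$
t(z)-t(x)=\frac{2R(z-x)(R^2-zx)}{(R^2+z^2)(R^2+x^2)}.\tag{2.6}
$$
Hence, including the Jacobian, the density of the $t_i$ is proportional to
$$
\prod_{i<j}(t_i-t_j)^2\exp\Big(\sum_{i,j}H(x_i,x_j)-\sum_iU_0(x_i)\Big),\tag{2.7}
$$
where
$$
\begin{aligned}
U_0(z)&=Q_J(z)-2Nh(z,0)-2N\ln(R^2+z^2),\\
H(z,x)&=-\ln(1-zx/R^2)+h(z,x)-h(z,0)-h(0,x)+h(0,0).
\end{aligned}
$$
The Taylor coefficients $h_{kl}$ of $h$ satisfy $|h_{kl}|\le\kappa$, and
$$
H(z,x)=\sum_{k,l\ge1}B_{kl}\frac{(z/R)^k(x/R)^l}{\sqrt{kl}},\qquad B_{kl}=\delta_{kl}+\sqrt{kl}\,R^{k+l}h_{kl}.
$$
The operator norm of $B-1$ on $\ell^2$ is at most $\kappa\sum_kkR^{2k}\le4/9$. Thus $B$ is positive definite.

Let $(\gamma_k)$ be a centred real Gaussian sequence with covariance $2B$, independent of everything else. Define
$$
g_0(z)=\sum_{k\ge1}\frac{\gamma_k(z/R)^k}{\sqrt k},\qquad g(z)=g_0(z)+2\sum_{x_i\in J}H(z,x_i).
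$$
The covariance of $g_0$ is $2H$. By the Gaussian shift formula, the law of $g$ given all the points has density
$$
\exp\Big(\sum_{x_i\in J}g(x_i)-\sum_{x_i,x_j\in J}H(x_i,x_j)\Big)
$$
with respect to the law of $g_0$. When this is multiplied by (2.7), the double sums cancel. Let $\mathcal G_R$ be generated by $\mathcal F$, the exterior points and $g$. We obtain (2.3) with $U\circ t=U_0-g$.

The bounds (2.4) follow from the series for $g_0$ and from the fact that exterior points are at distance at least $R/6$ from $\mathbb D_{R/3}$. The logarithmic derivative of (2.6) is
$$
\frac{t'(z)}{t(z)-t_i}=\frac1{z-x_i}-\frac{x_i}{R^2-zx_i}-\frac{2z}{R^2+z^2}.
$$
Summing over $i$ and adding $(g'-U_0')/2$ gives (2.5). ∎

### 2.2. Locally analytic weights

Exterior points may lie arbitrarily close to $J$, so the weight in (2.3) is irregular near its endpoints. We therefore need asymptotics that assume nothing away from the origin.

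We will use the following estimate twice. If $f$ is analytic near $\overline{\mathbb D}_r$ and $r'<r$, then
$$
\sup_{\mathbb D_{r'}}|f|\le C(r,r')\oint_{|z|=r}|\operatorname{Im}z|^4|f(z)|\,|dz|.\tag{2.8}
$$
This follows from Cauchy's formula for $(z^2-r^2)^4f(z)$, since $|z^2-r^2|=2r|\operatorname{Im}z|$ on the circle.

**Lemma 2.2.** *Let $\mu$ be a finite positive measure on $[-1,1]$ that equals $e^{-U}dt$ on $(-1/2,1/2)$, with $U$ real analytic on $\mathbb D_{1/2}$. Let $p_k$ be its orthonormal polynomials. Suppose that $1\le N\le M$ and $|U'|\le M$, and put*
$$
K(t,s)=e^{-\frac{U(t)+U(s)}2}\sum_{k<N}p_k(t)p_k(s),\qquad G(z)=\sum_{k<N}\int\frac{p_k(t)^2\,d\mu(t)}{z-t}-\frac{U'(z)}2.
$$

*(i) There is a real analytic function $D$ on $\mathbb D_{1/3}$ with*
$$
|D|\le CM^2,\qquad|D(z)-G(z)^2|\le|\operatorname{Im}z|^{-4},
$$
*where $C$ is absolute.*

*(ii) For each $c>0$ there are $r,C,M_0>0$ with the following property. If $M\ge M_0$ and $D(0)\le-cM^2$, then for $t,s\in(-r,r)$,*
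$$
K(t,s)=\frac{\sin(\Phi(t)-\Phi(s))}{\pi(t-s)}+\operatorname{Re}\Big(e^{i(\Phi(t)+\Phi(s))}r_1(t,s)+e^{i(\Phi(t)-\Phi(s))}r_2(t,s)\Big).\tag{2.9}
$$
*Here $\Phi(z)=\int_0^z\sqrt{-D}$, and $r_1,r_2$ are analytic and bounded by $C$ on $\mathbb D_r^2$.*

*Proof.* Let $q_k(z)=\int p_k(t)(z-t)^{-1}d\mu(t)$ and $\mathsf a=\int tp_Np_{N-1}\,d\mu\in(0,1]$. For $\eta=\operatorname{Im}z>0$ define
$$
\psi=\sqrt{\mathsf a}\,e^{-U/2}\binom{p_N}{p_{N-1}},\qquad\phi=\sqrt{\mathsf a}\,e^{U/2}\binom{q_N}{q_{N-1}}.
$$
Orthogonality gives
$$
p_j(z)q_k(z)=\int\frac{p_j(t)p_k(t)}{z-t}\,d\mu(t),\qquad j\le k.\tag{2.10}
$$
Together with the Christoffel–Darboux formula, this yields
$$
\det(\psi,\phi)=1,\qquad\det(\psi',\phi)=G,\qquad K(t,s)=\frac{\det(\psi(t),\psi(s))}{t-s}.\tag{2.11}
$$
By the Plemelj formula, $\phi$ continues analytically to $\mathbb D_{1/2}$, and $\operatorname{Im}\phi=-\pi\psi$ on the real axis. Therefore $A=(\psi',\phi')(\psi,\phi)^{-1}$ is real analytic and traceless. Both $\psi$ and $\phi$ solve $f'=Af$. We set $D=-\det A$.

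(i) By (2.10) and the first identity in (2.11), each product $\psi_j\phi_k$ is $O(\eta^{-1})$, with derivative $O(\eta^{-2})$. The zeros of $p_k$ are real, so $|\psi_j'/\psi_j|\le2M/\eta$. It follows that $\psi_j'\phi_k$ and $\psi_j\phi_k'$ are $O(M\eta^{-2})$, and hence so is $A$. Reflection and (2.8) give $\|A\|\le CM$ on $\mathbb D_{1/3}$.

In the basis $(\psi,\phi)$,
$$
\psi'=G\psi+\det(\psi,\psi')\,\phi,\qquad\phi'=\det(\phi',\phi)\,\psi-G\phi.
$$
The ratios $p_{N-1}/p_N$ and $q_N/q_{N-1}$ are Stieltjes transforms of positive measures. Up to the factor $\mathsf a$, they are corner entries of the resolvents of the two diagonal blocks obtained by cutting the Jacobi matrix at $N$. By the Schwarz–Pick inequality, their logarithmic derivatives have modulus at most $1/\eta$. Thus
$$
|\det(\psi,\psi')|\le|\psi_1\psi_2|/\eta,\qquad|\det(\phi',\phi)|\le|\phi_1\phi_2|/\eta.
$$
Since $D=G^2+\det(\psi,\psi')\det(\phi',\phi)$ and $|\psi_j\phi_j|\le1/\eta$, part (i) follows. We also obtain
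$$
|A\phi+G\phi|\le C\eta^{-2}|\phi|.\tag{2.12}
$$

(ii) Constants now depend on $c$. Put $\omega=\sqrt{-D}$ and $\Sigma=\{|\operatorname{Re}z|\le r,\ |\operatorname{Im}z|\le r\}$. For small $r$, part (i) gives $\operatorname{Re}\omega\ge\sqrt cM/2$ on $\Sigma$. Decreasing $r$ if necessary, we have on the top side of $\Sigma$
$$
\operatorname{Im}G\le|\operatorname{Im}U'|/2\le\sqrt cM/4.
$$
On that side, $|G-i\omega|\ge\sqrt cM/4$ and $(G-i\omega)(G+i\omega)=O(1)$, so $G=-i\omega+O(1/M)$. By (2.12),
$$
|(A-i\omega)\phi|\le C|\phi|\tag{2.13}
$$
on the top side.

We extend (2.13) to all of $\Sigma$. The spectral projections $P_\pm=\frac12(1\pm A/(i\omega))$ and their derivatives are bounded on $\Sigma$. Put $\phi_\pm=P_\pm\phi$. Since $(A-i\omega)\phi=-2i\omega\phi_-$, the ratio $\varrho=|\phi_-|/|\phi_+|$ is $O(1/M)$ on the top side. Along a downward segment $z=x+i(r-s)$,
$$
\frac{d\phi_\pm}{ds}=\pm\omega\phi_\pm+O(|\phi|).
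$$
Consequently $d\varrho/ds\le-\sqrt cM\varrho+C$ as long as $\varrho\le1$. For large $M$ this keeps $\varrho=O(1/M)$ along the whole segment, which proves (2.13) on $\Sigma$.

The function $v=e^{-i\Phi}\phi$ therefore satisfies $|v'|\le C|v|$ on $\Sigma$. It remains to bound $v(0)=\phi(0)$. On the real axis $\bar\phi=\phi+2\pi i\psi$, so $\det(\phi,\bar\phi)=-2\pi i$. As $A(0)$ is real, $\overline{\phi_+(0)}$ lies in the range of $P_-(0)$. The angle between the ranges of $P_+$ and $P_-$ is bounded below, because these projections are bounded. Hence, for some $c'>0$,
$$
2\pi\ge(c'-C/M)\,|\phi_+(0)|^2.
$$
So $v$ and $v'$ are bounded on $\Sigma$.

Put $v^*(z)=\overline{v(\bar z)}$, so that $\det(v,v^*)\equiv-2\pi i$. Substituting $\psi=\frac i{2\pi}(\phi-\bar\phi)$ in (2.11) gives (2.9) with
$$
r_1=-\frac{\det(v(t),v(s))}{2\pi^2(t-s)},\qquad r_2=\frac{\det(v(t),v^*(s))+2\pi i}{2\pi^2(t-s)}.
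$$
Both numerators vanish at $t=s$ and have bounded derivatives. ∎

### 2.3. Universality in total variation

A trace class operator $0\le K\le1$ on $L^2$ of an interval defines a determinantal law $\mathbb P_K$, with $\mathbb E\prod_i(1+f(t_i))=\det(1+fK)$; see [19]. The next lemma is the point process counterpart of a bound for free-fermionic states [20].

**Lemma 2.3.** *For two such operators, $d_{\rm TV}(\mathbb P_K,\mathbb P_{K'})\le\|K-K'\|_1$, where $\|\cdot\|_1$ is the trace norm.*

*Proof.* Let $u$ be a unit vector and $P=1-uu^*$. The derivative of $\det(1+fK)$ in the direction $uu^*$ is
$$
\det\big(1+f(K+uu^*)\big)-\det(1+fK)=\det\begin{pmatrix}1+fK&fu\\-u^*&0\end{pmatrix}.
$$
By row and column operations, the right side is unchanged when $K$ is replaced by $PKP$. Both $PKP$ and $PKP+uu^*$ lie between $0$ and $1$.

Now write $K'-K=\sum_j\epsilon_ju_ju_j^*$ with orthonormal $u_j$. Put $P_j=1-u_ju_j^*$ and $K_s=(1-s)K+sK'$. Then
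$$
\mathbb P_{K'}-\mathbb P_K=\int_0^1\sum_j\epsilon_j\big(\mathbb P_{P_jK_sP_j+u_ju_j^*}-\mathbb P_{P_jK_sP_j}\big)\,ds,
$$
because the two sides have the same generating functional. Each bracket is a difference of two probability measures. ∎

**Theorem 2.4.** *Suppose that Assumption A holds, that $\sigma_m=o(m)$, and that $m^{-1}\mathbb E\sum_i\delta_{x_i}$ converges vaguely on $I$ to a measure $\nu$. Then $\nu$ has a continuous density $\rho$ near $0$.*

*Suppose also that $\rho(0)>0$. Then there are deterministic real analytic functions $\rho_m$, converging uniformly on a disc about $0$ to an analytic extension of $\rho$, such that the unfolding $F_m(x)=m\int_0^x\rho_m$ has the following property. For each $R\le R_0$ there are $r,C>0$ such that, for all large $m$ and all intervals $W\subset(-r,r)$,*
$$
\mathbb E\,d_{\rm TV}\Big(\operatorname{Law}\big(F_m(\mathbf x\cap W)\mid\mathcal G_R\big),\ \operatorname{Law}\big(\mathrm{Sine}\cap F_m(W)\big)\Big)\le C\sigma_m\Big(|W|+\frac1m\Big).\tag{2.14}
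$$
*In particular, the same bound holds for the unconditional law.*

*Proof.* Let $\Omega\in\mathcal G_R$ be the event $\sup_{\mathbb D_{1/2}}|U'|\le M$, where $M=C_1m$. By (2.4), we can choose $C_1\ge\kappa$ so that $\mathbb P(\Omega^c)\le C/m$. On $\Omega$, apply Lemma 2.2 to (2.3). If $N=0$, take $G=-U'/2$ and $D=G^2$. Put $\mathcal D(z)=t'(z)^2D(t(z))$ on $\mathbb D_{R/8}$.

Taking conditional expectations in (2.5) gives
$$
t'(z)G(t(z))=\mathbb E\big[Y(z)+\tfrac12g_0'(z)\mid\mathcal G_R\big].
$$
With $\eta=|\operatorname{Im}z|$, this differs from $my_m(z)$ by at most $C\sigma_m\eta^{-2}$ in $L^1$. On $\Omega$ both quantities are $O(m/\eta)$, since $|\operatorname{Im}t(z)|$ is comparable to $\eta$. Lemma 2.2(i) therefore yields
$$
\mathbb E\big[1_\Omega\,|\mathcal D(z)-m^2y_m(z)^2|\big]\le Cm\sigma_m\eta^{-4}.\tag{2.15}
$$

*The unfolding.* Define $D_m=m^{-2}\mathbb E[\mathcal D\mid\Omega]$ using the fixed value $R=R_0$. These functions are real analytic and uniformly bounded, and
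$$
|D_m(z)-y_m(z)^2|\le C\sigma_mm^{-1}\eta^{-4}.\tag{2.16}
$$
Every subsequence has a further subsequence along which $D_m\to D_\infty$ and, off the real axis, $y_m\to y$. Near $0$, the function $y$ is the Stieltjes transform of $\nu$ plus a real analytic function. By (2.16), $y^2=D_\infty$. Stieltjes inversion shows that $\nu$ has the continuous density
$$
\rho=\pi^{-1}\sqrt{\max(-D_\infty,0)}
$$
near $0$. If $\rho(0)>0$, then $D_\infty=-\pi^2\rho^2$ near $0$, whatever the subsequence. We may thus take $\rho_m=\pi^{-1}\sqrt{-D_m}$.

*The random phase.* Return to a general $R$. Combining (2.15), (2.16) and (2.8), we find a fixed disc about $0$ on which
$$
\mathbb E\big[1_\Omega\sup|\mathcal D-m^2D_m|\big]\le Cm\sigma_m.
$$
Let $\Omega'\subset\Omega$ be the event that this supremum is at most $\epsilon m^2$, for a small fixed $\epsilon$. Markov's inequality gives $\mathbb P(\Omega'^c)\le C\sigma_m/m$. On $\Omega'$ we have $D(0)\le-cM^2$, so $N\ge1$ and (2.9) applies.

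Put $\Phi_0=\pi F_m\circ t^{-1}$, and let $Z$ be the supremum of $|\Phi'-\Phi_0'|$ on a smaller fixed disc. On $\Omega'$, both $\Phi'$ and $\Phi_0'$ have real part at least $c'm$ there. Dividing the difference of their squares by their sum gives
$$
\mathbb E[1_{\Omega'}Z]\le C\sigma_m.\tag{2.17}
$$

*Comparison of kernels.* In the variable $t$, the target process is determinantal with kernel
$$
S(t,s)=\sqrt{\Phi_0'(t)\Phi_0'(s)}\ \frac{\sin(\Phi_0(t)-\Phi_0(s))}{\pi(\Phi_0(t)-\Phi_0(s))}.
$$
Let the interval $t(W)$ have length $\delta$, and let $\mathbb B$ be the disc of radius $\delta$ about its midpoint. For small $r$, $\mathbb B$ lies in all the discs used above.

A kernel that is analytic and bounded by $b$ on $\mathbb B^2$ has trace norm at most $4b\delta$ on $L^2(t(W))$. Indeed, the $(k,l)$ term of its Taylor series has rank one and norm at most $b\delta2^{-k-l}$. Multiplication by $e^{\pm i\Phi}$ or $e^{\pm i\Phi_0}$ does not change trace norms.

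By (2.9), $K-S$ is a fixed linear combination of the following kernels and their conjugates, each multiplied by such phases:
$$
r_1,\qquad r_2,\qquad\frac{\sqrt{\Phi_0'(t)\Phi_0'(s)}}{\Phi_0(t)-\Phi_0(s)}-\frac1{t-s},\qquad\frac{e^{i(\Phi-\Phi_0)(t)-i(\Phi-\Phi_0)(s)}-1}{t-s}.
$$
All four are analytic on $\mathbb B^2$. The first two are bounded. So is the third, because $\Phi_0/m$ converges to a map that is univalent near $0$. The fourth is at most $Ze^{2Z\delta}$.

If $Z\delta\le1$, Lemma 2.3 bounds the conditional total variation distance by $C(1+Z)\delta$. If $Z\delta>1$, that bound is trivial. Taking expectations with (2.17) and adding $\mathbb P(\Omega'^c)$ proves (2.14). ∎

For bounded windows, the concentration hypothesis reduces to a law of large numbers.

**Corollary 2.5.** *Let $m$ points in $X\subset\mathbb R$ have law proportional to $\prod_{i<j}w(x_i,x_j)\prod_id\mu_m(x_i)$, for a symmetric $w\ge0$. Let $\mathbb B$ be a disc about $x_0$ whose real diameter lies in $X$. Assume the following.*

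1. *On that diameter, $d\mu_m=e^{-mV_m}dx$, with $V_m$ real analytic and uniformly bounded on $\mathbb B$.*
2. *For $x$ on the diameter and $y\in X$, $w(x,y)=(x-y)^2e^{2h(x,y)}$. The function $h$ is real analytic on $\mathbb B^2$, each $h(\cdot,y)$ is real analytic on $\mathbb B$, and $\partial_1h$ is bounded and continuous on $\mathbb B\times X$.*
3. *The empirical measure converges weakly in probability to a deterministic probability measure on $X$.*

*Then the limit has a continuous density $\rho$ near $x_0$. If $\rho(x_0)>0$, the points $m\rho(x_0)(x_i-x_0)$ converge to the sine process in total variation on every bounded interval.*

*Proof.* Rescale a smaller concentric disc to $\mathbb D_1$ and let $\mathcal F$ record the points outside it. Then Assumption A holds. Up to a deterministic term, $Y(z)/m$ is the empirical average of a continuous function bounded by $C/|\operatorname{Im}z|$. Hypothesis 3 and equicontinuity in $z$ away from the real axis give $\sigma_m=o(m)$.

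Apply Theorem 2.4 with $|W|=O(1/m)$. The map that converts the unfolding $F_m$ into the linear scaling tends to the identity in $C^1$ on compact sets. Since the sine process has Janossy densities on bounded intervals, its image under this map converges to it locally in total variation. ∎

Hypothesis 2 holds at every $x_0>0$ for the interaction in (1.1) and for the Muttalib–Borodin interaction $(x-y)(x^\theta-y^\theta)$, for all real $\theta>0$. It also holds for the $O(n)$ interaction $(x-y)^2/(x+y)^n$. Laws of large numbers for Muttalib–Borodin ensembles with general weights are proved in [21]. The $\theta$-deformed Cauchy–Laguerre two-matrix model of [1,2] satisfies Assumption A away from the origin when the second species is included in $\mathcal F$.

## 3. Applications to Entanglement Spectra

Throughout this section, $\theta>0$ is fixed and $a=a_m>-1$ satisfies $a_m/m\to\alpha\in[0,\infty)$. We first obtain the global estimates required by Theorem 2.4, and then restore the trace constraint.

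### 3.1. Global density and fluctuations

Finite sums for the spectral moments appear in [1], and the law (3.2) below is the Raney law of [4] in a different variable. We include a short derivation of what we need.

**Lemma 3.1.** *Under (1.2), $\mathbb E\sum_i\xi_i^3=O(m)$, and $m^{-1}\mathbb E\sum_i\delta_{\xi_i}$ converges vaguely on $(0,\infty)$ to a measure $\nu$ of bounded support. For odd $p\ge1$,*
$$
\int\xi^p\,d\nu=\frac1{4\pi ip}\oint X(\zeta)^p\,d\zeta,\qquad X(\zeta)=\zeta\Big(\frac{\zeta^2-\alpha^2}{\zeta^2-(\alpha+\theta)^2}\Big)^{1/\theta},\tag{3.1}
$$
*where the contour is a large circle. If $\alpha=0$, the density of $\nu$ is given, for $0<\varphi<\pi/(\theta+2)$, by*
$$
\xi=\theta\Big(\frac{\sin(\theta+2)\varphi}{\sin\theta\varphi}\Big)^{1/2}\Big(\frac{\sin(\theta+2)\varphi}{\sin2\varphi}\Big)^{1/\theta},\qquad\rho(\xi)=\frac{\sin\varphi}\pi\Big(\frac{\sin2\varphi}{\sin(\theta+2)\varphi}\Big)^{1/\theta}.\tag{3.2}
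$$
*In that case it is positive exactly on $(0,\xi_+)$, where $\xi_+=\sqrt{\theta(\theta+2)}\,(1+\theta/2)^{1/\theta}$.*

*Proof.* Independent gamma variables $x_j$ with shapes $s_j$ satisfy $\mathbb E\frac{x_i-x_j}{x_i+x_j}=\frac{s_i-s_j}{s_i+s_j}$. Schur's identity writes $\prod_{i<j}\frac{x_i-x_j}{x_i+x_j}$ as the Pfaffian of these ratios, bordered by ones if $m$ is odd. Taking expectations term by term gives
$$
\mathcal Z(\mathbf s):=\int_{(0,\infty)^m}\prod_{i<j}\frac{x_i-x_j}{x_i+x_j}\prod_jx_j^{s_j-1}e^{-x_j}\,d\mathbf x=\prod_j\Gamma(s_j)\prod_{i<j}\frac{s_i-s_j}{s_i+s_j}.
$$
Take $s_j=a+1+\theta(m-j)$ and put $b(z)=\prod_j\frac{z-s_j}{z+s_j}$. Expanding the Vandermonde determinant in the variables $\xi_i^\theta$, we find
$$
\mathbb E\sum_i(m\xi_i)^p=\sum_j\frac{\mathcal Z(\mathbf s+p\mathbf e_j)}{\mathcal Z(\mathbf s)}=\frac1p\sum_j\operatorname*{Res}_{z=s_j}\Big[\Big(z+\frac p2\Big)\prod_{l=1}^{p-1}(z+l)\,\frac{b(z+p)}{b(z)}\Big].
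$$
For odd $p$, the rational function in brackets is odd under $z\mapsto-z-p$. Its remaining poles, at $-s_j-p$, therefore have the same residues. The sum is thus half the sum of all residues. Writing it as an integral over a large circle and setting $z=m\zeta$ gives the limit (3.1).

These limits are at most $C^p$. They are the limiting moments of the variable $\xi^2$ under the measures $m^{-1}\mathbb E\sum_i\xi_i\delta_{\xi_i}$, so the asserted convergence follows.

For $\alpha=0$, deform the circle to the loop
$$
\zeta=\theta\Big(\frac{\sin(\theta+2)\varphi}{\sin\theta\varphi}\Big)^{1/2}e^{\pm i\varphi}
$$
and its reflection through $0$. The two loops contribute equally. On the first one, $X(\zeta)$ equals the value $\xi$ in (3.2), which decreases from $\xi_+$ to $0$. Integration by parts turns (3.1) into $\pi^{-1}\int_0^{\xi_+}\xi^{p-1}|\operatorname{Im}\zeta|\,d\xi$, which proves (3.2). ∎

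Put $\vartheta=\min(\theta,1)$. The interaction is conveniently described by
$$
x\,\partial_x\ln w(x,y)=k\Big(\ln\frac xy\Big),\qquad k(u)=\frac1{\sinh u}+\frac\theta2\coth\frac{\theta u}2+\frac\theta2.\tag{3.3}
$$
For $|\operatorname{Im}u|\le\min(1,1/\theta)$, we have
$$
|k(u)|\le C(1+|u|^{-1}),\qquad|k'(u)|\le C(1+|u|^{-2})\,e^{-\vartheta|\operatorname{Re}u|}.\tag{3.4}
$$

**Lemma 3.2.** *Let $\Psi$ be a symmetric $C^1$ function on $(0,\infty)^m$ with $|\xi_i\partial_i\Psi|\le\Lambda\min(\xi_i,1)^{\vartheta}$ for all $i$. Then, under (1.2) and for large $m$, $\operatorname{Var}\Psi\le C\Lambda^2$.*

*Proof.* Use the coordinates $u_i=\ln\xi_i$ on the ordered chamber. The Hessian of the negative logarithm of the density is
$$
\mathcal H(v)=m\sum_i\xi_iv_i^2-\sum_{i<j}k'(u_i-u_j)(v_i-v_j)^2,
$$
and $-k'(u)\ge\vartheta^2e^{-\vartheta|u|}$. The density is thus strictly log-concave on a convex set. For real $\Psi$, the Brascamp–Lieb inequality [22] states that
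$$
\operatorname{Var}\Psi\le\mathbb E\sup_{v\ne0}\frac{(v\cdot\nabla_u\Psi)^2}{\mathcal H(v)}.
$$
Put $e_i=e^{-|u_i|}$. From $v_i^2\le2(v_i-v_j)^2+2v_j^2$ and $e_j\le\min(e_j^\vartheta,\xi_j)$ we obtain
$$
\Big(\sum_je_j\Big)\sum_ie_i^\vartheta v_i^2\le2\sum_{i,j}e_i^\vartheta e_j^\vartheta(v_i-v_j)^2+2m\sum_j\xi_jv_j^2\le C\mathcal H(v).
$$
Consequently
$$
(v\cdot\nabla_u\Psi)^2\le m\Lambda^2\sum_i(e_i^\vartheta+\xi_i)v_i^2\le C\Lambda^2\Big(1+\frac m{\sum_je_j}\Big)\mathcal H(v).
$$
By the Cauchy–Schwarz inequality, $T^2\le\sum_je_j\sum_j(\xi_j+\xi_j^3)$. Independence of $T$ and $\boldsymbol\lambda$, together with Lemma 3.1, now gives
$$
\mathbb E\frac m{\sum_je_j}\le m\,\mathbb E\frac1T+m\,\mathbb ET\ \frac{\mathbb E\sum_j\xi_j^3}{\mathbb ET^3}\le C.
$$
For complex $\Psi$, treat the real and imaginary parts separately. ∎

### 3.2. Local statistics over the interpolating ensemble

We can now state the main result.

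**Theorem 3.3.** *Fix $\theta>0$, and let $a_m>-1$ with $a_m/m\to\alpha\in[0,\infty)$. The measure $\nu$ of Lemma 3.1 has a continuous density $\rho$ on $(0,\infty)$. Let $\xi_0>0$ satisfy $\rho(\xi_0)>0$. Then there are a neighbourhood $\mathcal N$ of $\xi_0$, a constant $C$, and deterministic increasing analytic maps $F_m$ on $\mathcal N$, with $F_m'/m\to\rho$ uniformly, such that the following hold.*

*(i) Under the unconstrained ensemble (1.2), for all large $m$ and every interval $W\subset\mathcal N$,*
$$
d_{\rm TV}\big(F_m(\boldsymbol\xi\cap W),\ \mathrm{Sine}\cap F_m(W)\big)\le C\,\frac{1+|F_m(W)|}m.
$$

*(ii) Under the quantum interpolating ensemble (1.1), for all intervals $W_m\ni\xi_0$ with $|F_m(W_m)|=o(m)$,*
$$
d_{\rm TV}\big(F_m(\tau\boldsymbol\lambda\cap W_m),\ \mathrm{Sine}\cap F_m(W_m)\big)\to0.
$$

The two undeformed cases deserve comment before the proof.

**Remark 3.4.** For the Bures–Hall ensemble, $\tau=n-m/2$. If $n/m\to1$, the theorem applies at every $\xi_0\in(0,3\sqrt3/2)$. Thus a bulk window of $o(m)$ eigenvalues is asymptotically determinantal, although the exact correlation functions of (1.2) are Pfaffians.

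**Remark 3.5.** For the Hilbert–Schmidt ensemble, $\tau=n$, and part (ii) extends the bulk limit of [9] to all windows of $o(m)$ spacings.

The case $\theta=2$, $a=0$ also shows that the distance in part (i) need not vanish for a fixed $W$. Smooth linear statistics have Gaussian limits both for (1.2) [23] and for the sine process [24]. For test functions with disjoint supports, the first limit has an algebraic covariance kernel. The second has the kernel $-\rho(x)\rho(y)/\big(2\pi^2(\int_x^y\rho)^2\big)$. This is not algebraic, because the Marchenko–Pastur distribution function contains an arcsine. The two limits therefore differ.

*Proof of Theorem 3.3.* Write $\xi=\xi_0+\ell z$, with $\ell>0$ small and fixed. Let $\mathcal F$ record the eigenvalues outside $(\xi_0-\ell,\xi_0+\ell)$. The function $w(x,y)/(x-y)^2$ is analytic and nonzero near $(\xi_0,\xi_0)$. By (3.3) and (3.4), each exterior eigenvalue contributes $O(1)$ to $Q'$ on $\mathbb D_{1/2}$. So Assumption A holds.

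Up to a deterministic term,
$$
Y(z)=\frac\ell{2\xi}\sum_{i=1}^mk\Big(\ln\frac\xi{\xi_i}\Big).
$$
By (3.4), Lemma 3.2 applies with $\Lambda=C|\operatorname{Im}z|^{-2}$. Hence $\sigma_m=O(1)$. Lemma 3.1 and Theorem 2.4 now give the continuity of $\rho$ and part (i).

Part (ii) needs a further argument, because the fluctuation of $T$ shifts the window by a number of spacings of order one. We show that the window is asymptotically independent of $T$, and that its conditional law varies continuously with $T$, uniformly in $m$.

Let $\Gamma$ be a continuous $[0,1]$-valued function of the configuration in $W_m$, minus its expectation under the pullback of the sine process by $F_m$. It suffices to prove $\mathbb E\Gamma(\tau\boldsymbol\lambda)\to0$ uniformly in $\Gamma$. All estimates below are uniform in $\Gamma$.

*Asymptotic independence.* Given $\mathcal G_R$, the trace $T$ is a constant plus a linear statistic of (2.3), whose test function has Lipschitz constant $O(R)$. In the notation of Lemma 2.2, the Christoffel–Darboux formula gives
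$$
\operatorname{Var}\sum_if(t_i)=\frac12\iint(f(t)-f(s))^2K(t,s)^2\,dt\,ds\le\mathsf a^2\operatorname{Lip}(f)^2.
$$
So $\operatorname{Var}(T\mid\mathcal G_R)\le CR^2$, with $C$ independent of $R$. For a bounded Lipschitz function $f$, replace $T$ by $\mathbb E[T\mid\mathcal G_R]$ and use (2.14). This yields
$$
|\mathbb E[\Gamma(\boldsymbol\xi)f(T-\tau)]|\le CR\operatorname{Lip}(f)+C_R\|f\|_\infty\big(|W_m|+m^{-1}\big).
$$
Letting $m\to\infty$ and then $R\to0$, we obtain
$$
\mathbb E[\Gamma(\boldsymbol\xi)f(T-\tau)]\to0.\tag{3.5}
$$

*Continuity in the trace.* Choose $\chi\in C_c^\infty(0,\infty)$ that vanishes near $\xi_0$ and satisfies $\int\chi\,d\nu=1$. Put $\bar\chi(\boldsymbol\xi)=m^{-1}\sum_i\chi(\xi_i)$. By Lemmas 3.1 and 3.2, $\bar\chi\to1$ in $L^2$.

For large $m$, the flow $\dot\xi_i=\chi(\xi_i)/m$ leaves $\Gamma$ invariant and changes $T$ at the rate $\bar\chi$. Integration by parts gives, for smooth $f$ with $f,f'$ bounded,
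$$
\mathbb E[\Gamma\bar\chi f'(T)]=-\mathbb E[\Gamma f(T)\mathcal S].\tag{3.6}
$$
Here, with $\tilde\chi(\xi)=\chi(\xi)/\xi$,
$$
\mathcal S=\frac1m\sum_i(\chi'+a\tilde\chi-m\chi)(\xi_i)+\frac1m\sum_{i<j}\Big(\big(\tilde\chi(\xi_i)-\tilde\chi(\xi_j)\big)\,k\Big(\ln\frac{\xi_i}{\xi_j}\Big)+\theta\tilde\chi(\xi_j)\Big),
$$
and $\mathbb E\mathcal S=0$. The pole of $k$ cancels in each pair term, and (3.4) gives $|\xi_i\partial_i\mathcal S|\le C\min(\xi_i,1)^\vartheta$. By Lemma 3.2, $\mathbb E\mathcal S^2\le C$.

Let $p_T$ be the density of $T$. Since $d$ is of order $m^2$, we have $\sup p_T\le C$ and $p_T(\tau)\ge c>0$. Define
$$
q(s)=p_T(s)\,\mathbb E[\Gamma(s\boldsymbol\lambda)\bar\chi(s\boldsymbol\lambda)].
$$
This function is continuous, because for each $s$ there is almost surely no point of $s\boldsymbol\lambda$ on the boundary of $W_m$. By (3.6), its weak derivative is $p_T(s)\,\mathbb E[\Gamma\mathcal S\mid T=s]$, whose squared $L^2$ norm is at most $\sup p_T\cdot\mathbb E\mathcal S^2$. Hence
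$$
|q(s)-q(\tau)|\le C|s-\tau|^{1/2}.
$$

*Conclusion.* Let $f$ be a Lipschitz probability density supported in $[-\epsilon,\epsilon]$. By (3.5) and $\bar\chi\to1$, we have $\int q(s)f(s-\tau)\,ds\to0$. Therefore $\limsup_m|q(\tau)|\le C\sqrt\epsilon$ for every $\epsilon$, and $q(\tau)\to0$. Finally,
$$
|\bar\chi(\tau\boldsymbol\lambda)-\bar\chi(T\boldsymbol\lambda)|\le C|\ln(T/\tau)|,
$$
so $\bar\chi(\tau\boldsymbol\lambda)\to1$ in $L^1$. Since $p_T(\tau)\ge c$, we conclude that $\mathbb E\Gamma(\tau\boldsymbol\lambda)\to0$. ∎

Total variation controls every measurable statistic of the window, so no separate analysis is needed for individual observables.

**Corollary 3.6.** *In the setting of Theorem 3.3(ii), put $L=|F_m(W_m)|$, and suppose that $L\to\infty$ and $L=o(m)$.*

*(a) Unfolded windows of length $L$ from any two admissible choices of $(\theta,a_m,\xi_0)$ can be coupled so that, after aligning their left endpoints, they coincide with probability tending to one. This includes the pair of Bures–Hall and Hilbert–Schmidt ensembles.*

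*(b) If $N_m$ is the number of points of $\tau\boldsymbol\lambda$ in $W_m$, then $\pi(N_m-L)/\sqrt{\ln L}$ converges in law to a standard Gaussian.*

*(c) The smallest unfolded gap $g_m$ in the window satisfies $\mathbb P(L^{1/3}g_m>s)\to e^{-\pi^2s^3/9}$ for every $s>0$.*

*Proof.* Part (a) follows from translation invariance of the sine process and the triangle inequality. For the sine process, (b) is the theorem of Costin and Lebowitz [25], and (c) is due to Soshnikov [26]. Theorem 3.3(ii) transfers both. ∎

## 4. Conclusions

An ensemble with locally analytic quadratic repulsion is, on a fixed short interval, an exact mixture of orthogonal polynomial ensembles. When its local force concentrates, this gives bulk universality in total variation. For the quantum interpolating ensemble with fixed $\theta$ and convergent $a/m$, the result holds for all bulk windows of $o(m)$ spacings. The deformation parameter changes the global density and the average entropies, but it cannot be detected in such a window after unfolding.

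Several questions remain. We have not treated the spectral edges or interactions that are only smooth. The unfolding is identified explicitly only to leading order, and the rate $O(L/m)$ is proved only without the trace constraint. Proposition 2.1 does not require a positive density, so it is also available as a starting point at soft edges.
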